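# Online Crowdsourcing with Failures Dominated by Independent Coins: A Truthful-in-Expectation Mechanism and Its Exact Regret on Regular Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online allocation of divisible jobs to crowd workers when each task may be late or wrong with probability at most $\varepsilon$. The completion time and the time to failure of a worker have an unknown joint law, restricted only by a continuity assumption. A worker is observed only for the length of his task, and leftover work is done in-house. We give a randomized allocation rule whose entire record of failures, across workers and jobs, is dominated by independent coins of bias $\varepsilon$. This guarantee averages over the past data and the rule's own coins.

On instances that are separated and locally smooth, the regret over $T$ jobs is $(\Gamma+o(1))\ln T$ for an explicit constant $\Gamma$. Under a convexity condition that expresses fatigue, $\Gamma$ is locally minimax optimal. This holds even against algorithms that know the costs, see uncensored data, and bound each failure probability only separately. For workers who bid their private costs once, we give a mechanism with the same failure guarantee and the same constant $\Gamma$. It is truthful in expectation and ex-post individually rational, although its payments have high variance.

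## 1 Introduction

A requester who crowdsources a long job, such as a transcription, must decide how much of it each worker can be trusted with. A large share saves money if the worker is cheap. It also makes him more likely to miss the deadline or to tire and commit an error. The right share has to be learnt while jobs are being delivered.

Bhat, Padmanabhan, Jain and Narahari [5] introduced this problem for log-normal job completion times (JCT) and exponential times to failure (TTF). Their TD-UCB mechanism fills each job greedily, using pessimistic estimates of how much each worker can take. They bound the number of jobs given to a wrong set of workers by $O(\log T)$ and show that the average regret vanishes. They leave three directions open: bounds on payments, other and possibly dependent laws for JCT and TTF, and deadlines that are met in probability.

Behind these lies a broader question. What must a requester who knows nothing about the workers pay for the failure guarantee of a requester who knows everything? Pessimism, which keeps every share below its true limit with high probability, pays order $\sqrt T$ (Theorem 5(b)). We show that a guarantee on the law of the failures themselves is much cheaper, and we find its price. The contributions are as follows.

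1. ***Non-strategic, with learning:*** We give a rule, SCAN-GREEDY, with no tuning parameters. For all continuous laws and every horizon, its failures are dominated by independent Bernoulli($\varepsilon$) variables (Theorem 1). The data it uses are censored by its own earlier decisions and by the shares of other workers.

2. ***Strategic, with learning:*** We give a mechanism, T-SCAN, with the same guarantee. For all continuous laws it is truthful in expectation and ex-post individually rational (Theorem 2).

3. ***Regret analysis:*** Suppose the instance is separated and locally smooth (Definition 4). Let $u_i$ be the largest admissible share of worker $i$, $f_i$ the density of the share at which he fails, $c_i$ his cost, and $k$ the marginal worker. Both schemes have regret $(\Gamma+o(1))\ln T$ (Theorems 3 and 4), where
$$\Gamma=\frac{\varepsilon(1-\varepsilon)}2\sum_{i<k}(c_k-c_i)\frac{f_i'(u_i)}{f_i(u_i)^3}.\tag{1}$$
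If the same conditions hold when a worker raises his bid, his expected payment is within $O(\ln T)$ of the full-information VCG payment.

4. ***Optimality:*** If the workers also show fatigue (Definition 5), no algorithm improves on $\Gamma$ in the local minimax sense (Theorem 5(a)). Censoring, private costs and the joint guarantee are then all free to first order.

## 2 Previous Work

We first discuss learning without incentives, and then mechanisms.

Without censoring, a randomized order statistic predicts a new observation with an exact error probability. Vovk [23] proved that the errors of such conformal predictors are independent when they are used online. Theorem 1 extends this property to censored feedback, where the observations are no longer exchangeable. Ge, Bastani and Bastani [11] study the same feedback for a single data stream. They use pessimistic thresholds and obtain $\tilde O(\sqrt T)$ regret. Other online methods with limited feedback give long-run or asymptotic coverage [1, 20, 24]. Candès, Lei and Ren [6] treat a fixed censored sample with covariates.

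Our rule is built on the product-limit idea of Kaplan and Meier [18]. Its factors $r/(r+1)$ appear in Herd [15] and in Coolen and Yan [8], and the martingale view of such products is standard [13]. Huh et al. [16] use Kaplan–Meier quantiles adaptively in inventory control and prove convergence. Lai and Robbins [19] attain an optimal logarithmic cumulative squared error in stochastic approximation, without a finite-sample guarantee on failures.

Among mechanisms, the closest to ours are [5] and that of Jain et al. [17], which assures accuracy through confidence bounds. In pay-per-click auctions, deterministic truthfulness forces regret $\Omega(T^{2/3})$ [4, 9]. For contextual procurement, Chen, Feng and Zhao [7] obtain exact truthfulness with regret $\tilde O(T^{2/3})$ and approximate truthfulness with regret $\tilde O(\sqrt T)$. Babaioff, Kleinberg and Slivkins [3], building on [2], make a monotone allocation rule truthful in expectation by sampling Myerson's payment integral [22]. Our payments use their idea. The new step is to make the allocation monotone for every law while adding only $o(\ln T)$ regret.

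To our knowledge, none of these works controls the joint law of the failures under adaptive censoring or identifies the exact cost of doing so.

## 3 The Model

There are $n$ workers, and $T$ identical jobs arrive one at a time.

1. **Job Parameters**

   (a) *Tasks.* Worker $i$ receives a share $x_{i,t}\ge0$ of job $t$. The remainder $x_{n+1,t}=1-\sum_{i\le n}x_{i,t}\ge0$ is done in-house, without failure, at unit cost $c_{n+1}=\bar c$. Such a fallback is needed because no positive share is known to be safe.

   (b) *Failures.* A task fails if it misses the deadline $D$ or contains an error. We write $e_{i,t}$ for the indicator of this event. The threshold on its probability is $\varepsilon\in(0,1)$.

2. **Worker Parameters**

   (a) *Reach.* A share $x$ takes time $x\cdot\mathrm{JCT}$. The share at which the worker fails is therefore
   $$Z_{i,t}=\min(D,\mathrm{TTF}_{i,t})/\mathrm{JCT}_{i,t},$$
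   which we call his reach. Thus $e_{i,t}=\mathbf 1\{Z_{i,t}\le x_{i,t}\}$. Reaches are independent across workers and jobs. Those of worker $i$ have an unknown continuous distribution function $F_i$ with $F_i(0)=0$. A worker's JCT and TTF may be dependent.

   (b) *Feedback.* If a task fails, the requester sees where, that is, she sees $Z_{i,t}$. Otherwise she learns only that $Z_{i,t}>x_{i,t}$.

   (c) *Cost.* A share $x$ costs worker $i$ the amount $c_ix$, where $c_i\in[\underline c,\bar c]$ and $0\le\underline c<\bar c$. As in [5], workers may misreport costs but do not manipulate their performance.

3. **Goal.** Let $u_i=\max\{z\in[0,1]:F_i(z)\le\varepsilon\}$. As in [5], the benchmark $x^*$ is the cheapest allocation with $x_i\le u_i$ for all $i\le n$. It fills the job greedily in order of cost. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^{n+1}c_i\,(x_{i,t}-x_i^*).$$

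**Definition 1 (Reliability).** An algorithm is *reliable* if, for all continuous $F_1,\dots,F_n$, its run can be coupled with independent Bernoulli($\varepsilon$) variables $\xi_{i,t}$ so that $e_{i,t}\le\xi_{i,t}$ for all $i$ and $t$.

**Remark 1 (What is promised).** Reliability gives $\Pr(e_{i,t}=1)\le\varepsilon$ from the first job on. It also bounds the probability of every increasing event, such as a burst of failures in any window, by its probability under independent coins. It does not require $x_{i,t}\le u_i$, and it does not bound the failure probability conditionally on the share. On regular instances, however, only $o(\ln T)$ jobs in expectation are allocated at more than a fixed distance from $x^*$ (Theorems 3 and 4).

We write $L=\ln T$, $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$.

## 4 The Case of Non-Strategic Workers

### 4.1 Difficulty in Learning from Censored Tasks

A pessimistic estimate of $u_i$ falls short by order $t^{-1/2}$ on job $t$, and these shortfalls add up. We want shares that err on both sides of $u_i$, with the failure probability balanced exactly. With complete data, an order statistic would do this. Here each record is cut off at a share that was computed from earlier records. It may also be cut off because cheaper workers left too little of the job.

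Consider one worker and drop his index. Task $t$ comes with a *cap* $C_t\in[0,1]$, and we must choose $x_t\le C_t$. Put $Y_t=Z_t\wedge x_t$ and
$$R_t(z)=\#\{s<t:Y_s>z\}.$$
Algorithm 1 scans the earlier records upwards from level $0$ and spends a risk budget $\pi$ as it passes their failures.

> **Algorithm 1: SCAN (choice of $x_t$)**
>
> 1. Set $z\leftarrow0$ and $\pi\leftarrow\varepsilon$.
> 2. If $z=C_t$, return $z$.
> 3. Set $r\leftarrow R_t(z)$. If $\pi<1/(r+1)$, toss a coin. With probability $(r+1)\pi$, set $\pi\leftarrow1/(r+1)$. Otherwise set $\pi\leftarrow0$ and return $z$.
> 4. Raise $z$ to the smallest of $C_t$ and the values $Y_s>z$ with $s<t$.
> 5. If an earlier task failed at $z$, multiply $1-\pi$ by $(r+1)/r$. Go to line 2.

Line 3 ensures $1-\pi\le r/(r+1)$ whenever the scan advances, so $\pi$ stays in $[0,1]$. Caps will always be independent of the worker's own reaches and coins. Hence, almost surely, a reach does not coincide with a cap or with an earlier record.

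Let $s_1,s_2,\dots$ denote the shares produced when every cap is $1$.

**Lemma 1.** *If all caps are at least $y$, then $(x_t\wedge y)_t$ has the same law as $(s_t\wedge y)_t$.*

*Proof.* Below level $y$, the scan meets no cap and uses only the parts of the earlier records below $y$. Use the same coins in both runs and induct on $t$. ∎

### 4.2 SCAN-GREEDY: A Reliable Allocation

Index the workers so that $c_1\le\dots\le c_n$. On job $t$, SCAN-GREEDY applies SCAN to workers $1,\dots,n$ in turn. Worker $i$ uses his own records and the cap $C_{i,t}=1-\sum_{j<i}x_{j,t}$.

**Theorem 1.** *(a) For one worker with a continuous law and arbitrary deterministic caps, there are independent Bernoulli($\varepsilon$) variables $\xi_t$ such that $e_t\le\xi_t$ for all $t$, with equality whenever $Y_t<C_t$.*

*(b) SCAN-GREEDY is reliable.*

*Proof.* (a) What the scan of task $t$ does at level $z$ depends only on its own coins and on what happened to earlier tasks at levels up to $z$. We may therefore generate the run level by level instead of job by job.

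All $T$ tasks start *running* at level $0$. The *weight* $\omega_t$ of a running task is the current value of $1-\pi$ in its scan. Its *rank* is one plus the number of running tasks of smaller index, which is $r+1$ in Algorithm 1. We alternate two steps until no task is running.

- *Step A.* Retire the running tasks whose cap is the current level, and leave their weights unchanged. Then carry out line 3 for the remaining tasks in order of index. A task stopped by its coin retires with weight $1$.
- *Step B.* Raise the level to the smallest cap or reach among the running tasks. If this is the reach of the task of rank $a$, that task fails and retires with weight $0$. In that case the weight of each running task of rank $b>a$ is multiplied by $b/(b-1)$, with ranks taken before the failure.

Repeating line 3 has no effect when $r$ and $\pi$ are unchanged, so this reproduces Algorithm 1. Step B occurs at most $T$ times.

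Fix $I\subseteq\{1,\dots,T\}$. We claim that $\prod_{t\in I}\omega_t$ is a martingale along these steps. Each coin in Step A changes one weight and preserves its mean.

Consider Step B with $m$ running tasks. Given the past, their reaches are independent and identically distributed. So if a failure occurs, its rank is uniform on $\{1,\dots,m\}$. Let $A$ be the set of ranks of the running tasks in $I$. If $1\in A$, the product is $0$ and remains $0$, because a running task of rank $1$ has $\pi=1$. Otherwise a failure at rank $a$ multiplies the product by
$$\phi(a)=\mathbf 1\{a\notin A\}\prod_{b\in A,\ b>a}\frac b{b-1}.$$
We show that $\sum_{a=1}^m\phi(a)=m$ by induction on $m$, the case $m=1$ being clear. If $m\notin A$, then $\phi(m)=1$ and the other terms sum to $m-1$. If $m\in A$, then $\phi(m)=0$ and the other terms sum to $(m-1)\cdot\frac m{m-1}$. This proves the claim.

Given the final weights, draw the $\xi_t$ independently with $\Pr(\xi_t=0)=\omega_t$. For every $I$,
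$$\Pr(\xi_t=0\text{ for all }t\in I)=\mathbb E\prod_{t\in I}\omega_t=(1-\varepsilon)^{|I|}.$$
Hence the $\xi_t$ are independent Bernoulli($\varepsilon$). A failed task has $\xi_t=1$. A task with $Y_t<C_t$ that did not fail was stopped by its coin, and has $\xi_t=0$.

(b) Condition on the runs of workers $1,\dots,i-1$ and on their variables $\xi$. The caps of worker $i$ are then deterministic, and his reaches and coins keep their law. Apply (a) and induct on $i$. ∎

**Remark 2 (Conformal prediction).** If $F(1)=1$ and all caps are $1$, the $e_t$ are exactly independent Bernoulli($\varepsilon$). Read $Z_t$ as a score that is seen only when it lies below the threshold $x_t$, and $\varepsilon$ as the coverage level. This gives Vovk's exact online validity under the feedback of [11], for continuous scores.

### 4.3 The Scan Rarely Stops Early

Fix deterministic caps. Put $S=1-F$ and $\Lambda=-\ln S$, and consider levels $z$ with $F(z)<1$. Let $\sigma_t(z)$ be the value of $1-\pi$ once the scan of task $t$ has completed its steps at levels up to $z$. Define
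$$W_t(z)=1-S(z\wedge x_t)\,\sigma_t(z).$$
Then
$$W_t(z)\ge F(z\wedge x_t),\quad\text{with equality if }x_t\le z<C_t.\tag{2}$$

We again reveal the run level by level, treating each coin toss as a separate instant. The scan of task $t$ does not use $Z_t$, and we now follow it even beyond $Z_t$.

**Lemma 2.** *The process $z\mapsto W_t(z)$ is a martingale with mean $\varepsilon$. Its predictable variation up to $z$ is*
$$\int_0^{z\wedge x_t}\frac{(1-W_t(y))^2}{R_t(y)}\,d\Lambda(y)+\sum_{\text{coins at }y\le z}\frac{S(y)^2p(1-p)}{(R_t(y)+1)^2},\tag{3}$$
*where $p$ is the probability of continuing and $0/0=0$. The integrand is at most $S(y)^2/(R_t(y)+1)$.*

*Proof.* While $r\ge1$ earlier tasks are running, their failures arrive at rate $r\,d\Lambda$. Each one multiplies $1-W_t$ by $1+1/r$. Between failures, $1-W_t$ decays at relative rate $d\Lambda$. These two effects cancel in the mean, and the squared jumps give the integral. If $r=0$, then $1-W_t=0$.

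A coin preserves the mean of $\sigma_t$, and its two outcomes differ by $1/(r+1)$. This gives the sum. The bound on the integrand follows from $\sigma_t\le r/(r+1)$. ∎

We use Freedman's inequality [10, 12]. A martingale with jumps at most $b$ in size and predictable variation at most $v$ moves by $a$ or more with probability at most $2\exp(-a^2/(2v+2ab))$.

**Lemma 3.** *Let $g>0$ and $F(z)\le\varepsilon-g$.*

*(a) If at least $m$ tasks before $t$ have caps above $z$, then for $0<a\le1$,*
$$\Pr(R_t(z)<gm/2)\le2e^{-g^2m/8},\qquad \Pr(|W_t(z)-\varepsilon|\ge a)\le2e^{-g^2m/8}+2e^{-a^2gm/8}.$$
*In particular, $\Pr(x_t\le z<C_t)\le4e^{-g^3m/8}$.*

*(b) Both $\sum_t\Pr(x_t\le z<C_t)$ and $\sum_t\mathbb E(C_t\wedge z-x_t)^+$ are at most $36/g^3$.*

*(c) If all caps equal $z$, then $\Pr(x_t<z)\le4e^{-g^3(t-1)/8}$. These probabilities sum to at most $36/g^3$.*

*Proof.* (a) We may assume $m\ge1$. Take $m$ earlier tasks $s$ with $C_s>z$. By Theorem 1(a), $\xi_s=1$ and $Y_s\le z$ together imply $Z_s\le z$. Hence
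$$R_t(z)\ge\sum_s\xi_s-\sum_s\mathbf 1\{Z_s\le z\}.$$
The two sums are binomial, and their means differ by at least $gm$. Hoeffding's inequality with deviation $gm/4$ for each gives the first bound.

Put $\rho=gm/2$, and stop $W_t$ as soon as $R_t$ falls below $\rho$. Its jumps are then at most $1/\rho$. The integral in (3) is at most $\rho^{-1}\int S\,dF\le1/(2\rho)$. Successive coins have different values of $r$, so the sum is at most $\frac14\sum_{r\ge\rho}(r+1)^{-2}\le1/(4\rho)$. Freedman's inequality gives the second bound. The third follows from (2) with $a=g$.

(b) We have $\sum_{m\ge0}4e^{-g^3m/8}\le36/g^3$, which bounds the first sum. The same bound holds at every level $y<z$. Integrating over $y$ bounds the second sum.

(c) Apply (a) at levels increasing to $z$. ∎

## 5 The Case of Strategic Workers: T-SCAN

Each worker now submits one bid $b_i\in[\underline c,\bar c]$ before the first job. The allocation depends only on the order of the bids, with ties broken by index. Truthfulness requires that a worker's expected total share does not rise when he moves down this order. For SCAN-GREEDY this is not clear, because his position affects what is learnt about him.

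A pilot study that ignores the bids would remove this dependence. But a pilot with error probability $1/T$ takes at least order $\ln T$ jobs, which would spoil the constant $\Gamma$. We therefore take the accurate estimates from real work, in such a way that their law does not depend on the bids.

### 5.1 Allocation Scheme

Put
$$g=L^{-1/60},\quad w=g^4,\quad N_0=\lceil\sqrt g\,L\rceil,\quad N_1=\lceil L/g^{13}\rceil,\quad N_2=2\lceil L/g^3\rceil.$$
In this section, constants in $O(\cdot)$ depend only on $n$ and $\varepsilon$. We assume $T\ge T_0(n,\varepsilon)$, with $T_0$ large enough for the inequalities below. For smaller $T$, the mechanism does all work in-house.

We use three conventions.

- For capacities $h$, the *room* of worker $i$ is $d_i(h)=(1-\sum_{j\text{ before }i}h_j)^+$. His *greedy share* is $\mathrm{gr}_i(h)=h_i\wedge d_i(h)$.
- A *trial job* for worker $i$ is given to him in full with probability $\varepsilon$, and is otherwise done in-house. Repeated trial jobs yield a draw from $F_i$, observed on $[0,1]$, after $1/\varepsilon$ jobs on average.
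- The *empirical $p$-quantile* of a sample is the first level in $[0,1]$ at which its empirical distribution function reaches $p$. It is $1$ if there is no such level.

> **Algorithm 2: T-SCAN allocation.** Each run restarts SCAN with no records. The algorithm ends at job $T$.
>
> 1. *Rank premium.* On each of $N_0$ jobs, the worker in position $j$ receives $(n-j)/n^2$ with probability $\varepsilon$, independently, and nothing otherwise.
> 2. *Rough estimates.* Obtain $\lceil gL\rceil$ draws for each worker by trial jobs. Let $a_i$ be their empirical $(\varepsilon-2g^{14})$-quantile.
> 3. *First run.* Run SCAN for $N_1$ jobs with the constant caps $\mathrm{gr}(a)$.
> 4. *Plan.* Compute $y=\mathrm{gr}(h)$ as described below, where $h_i=\max(\hat u_i+g^5,w)$. The worker $m$ with $y_m=d_m(h)>0$, if there is one, is *marginal*. Put $\bar y=(y_m+w)\wedge1$.
> 5. *Test run.* Run SCAN for $N_2$ jobs with cap $\bar y$ for worker $m$ and caps $(y_i-w)^+$ for the others. Worker $m$ *passes* if, in the second half of this run, all his shares equal $\bar y$ and at most a fraction $\varepsilon-2g$ of them fail.
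> 6. *Main run.* Run SCAN with the constant caps $y$. If worker $m$ passed, his cap is instead $\bar y\wedge(1-\sum_{j\text{ before }m}x_{j,t})$.

The caps in stage 5 sum to at most $1$, because every worker before $m$ has $y_j=h_j\ge w$.

The estimate $\hat u_i$ is defined from $N_1$ independent draws from $F_i$, with empirical distribution function $\hat F$.

- If $\hat F(a_i)\ge\varepsilon+g^6$, then $\hat u_i$ is their empirical $(\varepsilon+g^6)$-quantile.
- If $\hat F(a_i)<\varepsilon-g^6$, then $\hat u_i$ is the larger of $a_i$ and the empirical $\varepsilon$-quantile of a second sample of $N_1$ draws.
- Otherwise $\hat u_i=a_i$.

The plan needs only $\hat u_i\wedge d_i$, where $d_i=d_i(h)$. This is determined by the first sample censored at $a_i\wedge d_i$, unless $d_i>a_i$ and the second case occurs.

Stage 4 treats the workers in bid order, so $d_i$ is known when worker $i$ is reached. If $a_i\wedge d_i\le\mathrm{gr}_i(a)$, his first sample consists of those tasks of the first run whose share equalled the cap, topped up to $N_1$ by trial jobs. Otherwise it is drawn entirely by trial jobs. The second sample is drawn by trial jobs, and only when it is needed. In the analysis, $\hat u_i$ is defined from the uncensored values of both samples, whether or not they are seen.

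**Lemma 4.** *For all continuous laws:*

*(a) The joint law of $(a,\hat u)$ does not depend on the bids.*

*(b) With probability at least $1-1/T$, every worker $i$ satisfies*
$$F_i(\hat u_i)\le\varepsilon+2g^6,\qquad\text{and}\qquad F_i(\hat u_i)\ge\varepsilon-2g^6\ \text{ or }\ \hat u_i=1.\tag{4}$$

*(c) The expected number of trial jobs is $O(gL)$.*

*Proof.* (a) The law of $a$ does not involve the bids. Given $a$, the first runs of different workers are independent. The source of worker $i$'s sample is decided by $a$ and by the samples of earlier workers. Whether a task's share equals its cap is decided before its reach is seen. So, given $a$ and the earlier workers' samples, the samples of worker $i$ consist of independent draws from $F_i$.

(b) The Dvoretzky–Kiefer–Wolfowitz inequality [21] states that $N$ draws satisfy $\Pr(\sup|\hat F-F|>\delta)\le2e^{-2N\delta^2}$. If this error is at most $\delta$, the empirical $p$-quantile $q$ has $F(q)\le p+\delta$, and has $F(q)\ge p-\delta$ unless $q=1$.

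Let $E_2$ be the event that all $2n$ samples defining $\hat u$ have error at most $g^6/2$. It fails with probability at most $4ne^{-L/(2g)}\le1/T$. On $E_2$, (4) is immediate in the first and third cases. In the second case $F_i(a_i)<\varepsilon$, so (4) follows from the bounds for the second sample.

(c) Stage 2 uses $O(gL)$ jobs in expectation. Let $E_1$ be the event that all its samples have error at most $g^{14}$. It fails with probability $O(e^{-\sqrt L})$. On $E_1$,
$$F_i(a_i)\le\varepsilon-g^{14},\qquad\text{and}\qquad F_i(a_i)\ge\varepsilon-3g^{14}\ \text{ or }\ a_i=1.\tag{5}$$
On $E_1\cap E_2$, the first case does not occur, and the second occurs only if $a_i=1$. So $\hat u=a$, and no second sample is needed. Also $h\ge a$, which gives $a_i\wedge d_i(h)\le\mathrm{gr}_i(a)$. Thus only top-ups are drawn. By Lemma 3(c) and (5), their expected number is $O(g^{-42})=O(gL)$.

Outside $E_1\cap E_2$, stage 4 needs at most $2nN_1$ draws, and this contributes $O(1)$. Each draw takes $1/\varepsilon$ jobs on average. ∎

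The *nominal run* omits the trial jobs and gives the main run $T'=T-N_0-N_1-N_2$ jobs. The actual run is obtained by inserting the trial jobs and deleting equally many jobs at the end. By Lemma 4(c), expected total shares in the two runs differ by $O(gL)$.

### 5.2 Payment Scheme

Before the first job, each worker is independently *audited* with probability $\mu=1/T$. The bid of an audited worker $i$ is replaced in the ordering by a uniform draw $\beta_i$ from $[\underline c,\bar c]$. With $A_i=\sum_tx_{i,t}$, his payment after the last job is
$$p_i=\begin{cases}b_iA_i&\text{if not audited,}\\ \bar cA_i+(T-1)(\bar c-\underline c)\,\mathbf 1\{\beta_i>b_i\}\,A_i&\text{if audited.}\end{cases}\tag{6}$$

### 5.3 Properties of the T-SCAN Mechanism

**Definition 2 (Truthfulness in expectation).** A mechanism is truthful in expectation if $b_i=c_i$ maximizes $\mathbb E[p_i-c_iA_i]$ for all bids of the others and all continuous laws. The expectation is over the reaches and the mechanism's coins.

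**Definition 3 (Ex-post individual rationality).** A mechanism is ex-post individually rational if a truthful worker has $p_i\ge c_iA_i$ in every realization.

**Lemma 5.** *In Algorithm 2, the expected total share of worker $i$ does not increase when he exchanges places with his immediate successor $j$.*

*Proof.* We compare the nominal runs and mark quantities after the exchange with a prime. By Lemma 4(a), both runs may be given the same $(a,\hat u)$. Then $\mathrm{gr}_i'(a)\le\mathrm{gr}_i(a)$ and $y_i'\le y_i$.

Let $G_N(z)=\sum_{t\le N}\mathbb E(s_{i,t}\wedge z)$. By Lemma 1, this is the expected total share of worker $i$ in $N$ jobs with constant cap $z$. It is nondecreasing and $N$-Lipschitz. So he gains nothing in the first run, and he gains at most $2N_2w=O(gL)$ in the test run.

In the main run before the exchange, all his caps are at least $y_i$. By Lemma 1, he expects at least $G_{T'}(y_i)$. After the exchange he expects $G_{T'}(y_i')\le G_{T'}(y_i)$, unless he is marginal and passes.

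Suppose that he is marginal after the exchange and passes. Then
$$d_i(h)=y_i'+h_j\ge y_i'+w=\bar y'.$$
By Hoeffding's inequality, the probability of passing with $F_i(\bar y')>\varepsilon-g$ is at most $e^{-2L/g}\le1/T$. This event and the failure of (4) contribute $O(1)$ to his expected gain. Outside them, $F_i(\bar y')\le\varepsilon-g$, and (4) gives $h_i\ge\hat u_i\ge\bar y'$. Hence $y_i\ge\bar y'$. By Lemma 3(c), his total share after the exchange is at most
$$T'\bar y'\le G_{T'}(\bar y')+36g^{-3}\le G_{T'}(y_i)+36g^{-3}.$$

His expected gain outside stage 1 is therefore $O(gL)$, in the actual run as well. In stage 1 he loses $N_0\varepsilon/n^2\ge\sqrt g\,L\varepsilon/n^2$, which is larger when $T\ge T_0$. ∎

**Theorem 2.** *T-SCAN is reliable, truthful in expectation and ex-post individually rational.*

*Proof.* On a trial job or a job of stage 1, a worker can fail only if his $\varepsilon$-coin comes up. We take that coin as $\xi_{i,t}$, and use a fresh coin for a worker who has none. Each of the three runs starts at a stopping time, has a length known at its start, and uses fresh reaches. The proof of Theorem 1(b) applies to it conditionally on the past. Concatenating these blocks proves reliability.

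Individual rationality is immediate from (6).

Fix the other bids. Let $X(b)$ be the expected total share of worker $i$ when he is placed in the order according to $b$, averaged over the audits of the others. By Lemma 5, $X$ is nonincreasing. By (6), his expected utility from bidding $b$ is
$$(1-\mu)\Big[(b-c_i)X(b)+\int_b^{\bar c}X(v)\,dv\Big]+\mu(\bar c-c_i)\,\mathbb EX(\beta_i).$$
The bracket at $c_i$ exceeds the bracket at $b$ by $\int_{c_i}^b(X(v)-X(b))\,dv\ge0$. ∎

## 6 Regret Analysis

We index the workers by cost and put $F_{n+1}\equiv0$.

**Definition 4 (Regular instance).** An instance is *regular* if there is $k\le n+1$ such that:

- *Separation:* $x_k^*=1-\sum_{i<k}u_i$ is positive and $F_k(x_k^*)<\varepsilon$.
- *Local smoothness:* for $i<k$, $F_i$ is twice continuously differentiable near $u_i$, and its density has $f_i(u_i)>0$.

The first condition is the counterpart of $\Delta$-separation in [5]. Since the shares sum to $1$,
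$$\mathcal R(T)=\sum_{i<k}(c_k-c_i)\sum_t\mathbb E(u_i-x_{i,t})+\sum_{i>k}(c_i-c_k)\sum_t\mathbb Ex_{i,t}.\tag{7}$$

### 6.1 One Worker

Fix deterministic caps and a level $\bar z$ with $\varepsilon<F(\bar z)<1$. Call task $t$ *open* if $C_t>\bar z$. Let $B$ be the number of tasks $t\le T$ that are not open, and let $H(r)=\sum_{j=1}^r1/j$.

**Lemma 6.** *For $0\le z_1<z_2\le\bar z$,*
$$\sum_{t\le T}\mathbb E\big(W_t(z_2)-W_t(z_1)\big)^2\le3V+2B,\qquad V=\int_{z_1}^{z_2}\mathbb EH(R_{T+1}(y))\,d\Lambda(y).$$
*Also $\sum_t\mathbb E(W_t(0)-\varepsilon)^2\le2$.*

*Proof.* We sum the expectation of (3) over $t$. Since $Z_t$ is independent of the scan of task $t$ and of all earlier tasks,
$$\sum_t\mathbb E\frac{\mathbf 1\{x_t>y\}S(y)}{R_t(y)+1}=\mathbb E\sum_t\frac{\mathbf 1\{Y_t>y\}}{R_t(y)+1}=\mathbb EH(R_{T+1}(y)).\tag{8}$$
So the integrals contribute at most $V$.

For a coin at level $y$, the product $S(y)p$ is the conditional probability that $Y_t>y$. We may therefore charge the coin $\mathbf 1\{Y_t>y\}/(R_t(y)+1)^2$. Each nonzero charge raises the count $R(y)$ by one.

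Coins occur only at level $0$, at caps of earlier tasks, and at failure levels of earlier tasks. Any one level collects at most $\sum_{r\ge0}(r+1)^{-2}<2$. This accounts for level $0$ and for the at most $B$ caps in $(z_1,z_2]$.

If task $s$ fails at $y$, that level collects at most $\sum_{r\ge R_s(y)}(r+1)^{-2}\le2/(R_s(y)+1)$. Task $s$ fails at rate $d\Lambda$ while it is running. By (8), the failure levels collect at most $2V$ in expectation. ∎

Write $W_t=W_t(\bar z)$. In the next lemma $T\ge3$, and $K$ denotes constants that depend only on $\varepsilon$ and $F(\bar z)$. Constants $K_\eta$ may also depend on $\eta$.

**Lemma 7.** *(a) For $0<\gamma\le1$, $\ \sum_{t\le T}\Pr(|W_t-\varepsilon|\ge\gamma)\le K\gamma^{-2}(L^{2/3}+B)$.*

*(b) For $\eta>0$, $\ \big|\sum_{t\le T}\mathbb E(W_t-\varepsilon)^2-\varepsilon(1-\varepsilon)L\big|\le\eta L+K_\eta(1+B)$.*

*Proof.* For small $\delta>0$, choose $z_1<z_2<\bar z$ with $F(z_1)=\varepsilon-\delta$ and $F(z_2)=\varepsilon+\delta$. Split $W_t-\varepsilon$ into the orthogonal increments
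$$\alpha_t=W_t(z_1)-\varepsilon,\qquad\zeta_t=W_t-W_t(z_1).$$
Lemma 6 gives $\sum_t\mathbb E(W_t-\varepsilon)^2\le K(L+B)$. By (2), $Y_t>z_2$ implies $W_t\ge\varepsilon+\delta$. Hence $\mathbb ER_{T+1}(z_2)\le K(L+B)/\delta^2$.

Apply Lemma 6 again on $(z_1,\bar z]$. Below $z_2$, use $H\le1+L$. Above $z_2$, use $H(r)\le1+\ln(1+r)$ and Jensen's inequality. This gives
$$\sum_t\mathbb E\zeta_t^2\le K\big(\delta L+\ln(L/\delta)+B\big).\tag{9}$$

(a) Lemma 3(a), summed over the open tasks, gives
$$\sum_t\Pr(|\alpha_t|\ge\gamma/2)\le B+K(\delta^{-2}+\gamma^{-2}\delta^{-1}).$$
Add the bound from Chebyshev's inequality for $\zeta_t$, and take $\delta=L^{-1/3}$. Small values of $T$ are absorbed into $K$.

(b) Keep $\delta$ fixed. Let $t$ be an open task with $m$ open tasks before it. We claim that, as $m\to\infty$ and $B/m\to0$,
$$m\,\mathbb E\alpha_t^2\longrightarrow v_\delta=(1-\varepsilon)^2\int_0^{z_1}\frac{d\Lambda}S=\frac{(1-\varepsilon)^2(\varepsilon-\delta)}{1-\varepsilon+\delta}.\tag{10}$$

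We compute $\mathbb E\alpha_t^2$ from (3). Each coin contributes at most its probability of stopping the scan. So the coins contribute at most $\Pr(x_t\le z_1)$, which is exponentially small in $m$ by Lemma 3(a).

Now consider $m$ times the integrand. It is at most $2/\delta$ when $R_t(z_1)\ge\delta m/2$. It is at most $m$ otherwise, an event of exponentially small probability. Fix $y\le z_1$. By Lemma 3(a), $\Pr(x_t>y)\to1$ and $W_t(y)\to\varepsilon$ in probability. By Lemma 3(b), $R_t(y)$ differs from the number of earlier open tasks with $Z_s>y$ by at most $B+36/\delta^3$ in expectation. Hence $R_t(y)/m\to S(y)$ in probability. All these estimates are uniform in $F$, $y$ and the caps. Bounded convergence gives (10).

Thus $|m\,\mathbb E\alpha_t^2-v_\delta|\le\delta$ once $m\ge K_\delta(1+B)$. The remaining tasks number $O(K_\delta(1+B))$ and have $|\alpha_t|\le1$. Summing over $m$ gives
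$$\Big|\sum_t\mathbb E\alpha_t^2-v_\delta L\Big|\le\delta L+K_\delta(1+B)$$
with a larger $K_\delta$. Since $v_\delta\to\varepsilon(1-\varepsilon)$ as $\delta\to0$, this and (9) prove (b). ∎

From now on, constants in $O(\cdot)$ may depend on the instance.

**Lemma 8.** *Let $F(u)=\varepsilon$ with $u<1$. Let $F$ be twice continuously differentiable near $u$, with $f(u)>0$. Suppose the caps are independent of the worker's reaches and coins, and that $\mathbb E\#\{t\le T:C_t\le\bar z\}=O(L^{2/3})$ for some $\bar z>u$. Then, uniformly in $0<\gamma\le1$,*
$$\sum_{t\le T}\Pr(|x_t-u|\ge\gamma)=O(\gamma^{-2}L^{2/3}),$$
*and*
$$\sum_{t\le T}\mathbb E(u-x_t)=\Big(\frac{\varepsilon(1-\varepsilon)f'(u)}{2f(u)^3}+o(1)\Big)L.$$

*Proof.* Move $\bar z$ closer to $u$ so that $F(\bar z)<1$. Choose $\gamma_0<F(\bar z)-\varepsilon$ so that $F$ has an inverse $Q$ on $[\varepsilon-\gamma_0,\varepsilon+\gamma_0]$ with two continuous derivatives. Suppose task $t$ is open and $|W_t-\varepsilon|<\gamma_0$. Then (2) gives $x_t<\bar z$, and hence $x_t=Q(W_t)$. The first claim now follows from Lemma 7(a), applied conditionally on the caps.

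By Taylor's theorem, for each $\eta>0$ there is $\gamma>0$ such that
$$\Big|x_t-u-Q'(\varepsilon)(W_t-\varepsilon)-\tfrac12Q''(\varepsilon)(W_t-\varepsilon)^2\Big|\le\eta(W_t-\varepsilon)^2+O(1)\,\mathbf 1\{C_t\le\bar z\text{ or }|W_t-\varepsilon|\ge\gamma\}.$$
The linear term has mean exactly zero, by Lemma 2. The indicators sum to $o(L)$ in expectation. Apply Lemma 7(b), use $Q''(\varepsilon)=-f'(u)/f(u)^3$, and let $\eta\to0$. ∎

### 6.2 Regret of the Two Schemes

**Theorem 3.** *On a regular instance, SCAN-GREEDY has regret $(\Gamma+o(1))\ln T$, with $\Gamma$ as in (1). For each fixed $\gamma>0$, the expected number of jobs with $\max_i|x_{i,t}-x_i^*|\ge\gamma$ is $o(\ln T)$.*

*Proof.* For $i<k$, separation gives $1-\sum_{j<i}u_j>u_i$. So the first conclusion of Lemma 8 for the workers before $i$ yields its hypothesis on the caps of worker $i$. By induction, Lemma 8 applies to every $i<k$. The first sum in (7) is therefore $(\Gamma+o(1))L$.

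If $k\le n$, choose $z>x_k^*$ with $F_k(z)<\varepsilon$, or take $z=1$ if $k=1$. By Lemma 3(b), the total work that passes worker $k$ has expectation
$$\sum_t\mathbb E(C_{k,t}-x_{k,t})\le O(1)+\sum_t\Pr(C_{k,t}>z)=O(L^{2/3}).$$
This bounds the second sum in (7). Together with the first conclusion of Lemma 8, it also gives the last claim. ∎

Let $p_i^*=c_ix_i^*+\int_{c_i}^{\bar c}x_i^*(b,c_{-i})\,db$ be the VCG payment per job when the laws are known. It is the externality payment of [5], evaluated at the true capacities.

**Theorem 4.** *On a regular instance with truthful bids, both conclusions of Theorem 3 hold for T-SCAN. If the instance is also regular for every order obtained by moving worker $i$ down, then $\mathbb Ep_i=Tp_i^*+O(\ln T)$.*

*Proof.* Audits occur with probability at most $n/T$ and change the regret by $O(1)$. Stage 1 and the trial jobs take $o(L)$ jobs in expectation. It remains to treat the three runs in the nominal run. Statements about worker $k$ below apply when $k\le n$.

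*First run.* On $E_1$, (5) and regularity give $\mathrm{gr}(a)=x^*+O(g^{14})$. By Lemma 3(c), shares fall short of caps on $O(g^{-42})$ tasks in expectation. The event $E_1^c$ contributes $o(1)$. So the expected total deviation from $x^*$ is $O(N_1g^{14}+g^{-42})=o(L)$.

*Plan.* At a cost of $O(1)$, we may assume (4). For $i<k$, it gives $\hat u_i=u_i+O(g^6)$. Hence, for large $T$,
$$u_i+g^5/2\le y_i\le u_i+2g^5.$$
Worker $k$ is marginal, with $y_k=x_k^*-O(g^5)$, and later workers have $y_i=0$.

*Test run.* All caps are within $O(w)$ of $x^*$, and each has $F_i(\text{cap})\le\varepsilon-\Omega(w)$. By Lemma 3(c), the expected total deviation is $O(N_2w+w^{-3})=o(L)$. The value $F_k(\bar y)$ is below $\varepsilon$ by a constant, and $N_2/L\to\infty$. So Lemma 3(c) and Hoeffding's inequality show that worker $k$ passes with probability $1-O(1/T)$.

*Main run.* By Lemma 1, worker $i<k$ may be taken to receive $s_{i,t}\wedge y_i$. Lemma 8 with all caps equal to $1$ gives
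$$\sum_t\mathbb E(s_{i,t}-y_i)^+=O(g^{-10}L^{2/3})=O(L^{5/6}).$$
By its second conclusion, the first sum in (7) is again $(\Gamma+o(1))L$.

The work offered to worker $k$ exceeds $\bar y$ only if $s_{i,t}<u_i-w/(2n)$ for some $i<k$. By Lemma 3(b), this happens on $O(w^{-3})=o(L)$ jobs in expectation. By the same lemma, his shares fall short of his caps by $O(1)$ in total. So the second sum in (7) is $o(L)$. These bounds and Lemma 8 also bound the number of jobs far from $x^*$.

*Payments.* The estimates above give $\mathbb EA_i=Tx_i^*+O(L)$ for every regular order. By (6),
$$\mathbb Ep_i=c_iX(c_i)+\int_{c_i}^{\bar c}X(b)\,db+O(1).$$
Up to $O(1)$, the right side involves only the finitely many orders in the hypothesis. ∎

### 6.3 Lower Bounds

**Definition 5 (Fatigue).** A regular instance shows *fatigue* if, for each $i<k$, we have $f_i'(u_i)>0$ and
$$F_i(z)>\varepsilon+f_i(u_i)(z-u_i)\quad\text{for all }z\in[0,1]\setminus\{u_i\}.$$

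This holds, for example, if $F_i''>0$ on $[0,1]$. It implies that a requester who knows $F_i$ gains nothing by replacing the share $u_i$ with a lottery. Without such a condition, lotteries can beat the benchmark and $\Gamma$ can be negative. We claim no optimality in that case.

Given a regular instance, we perturb the laws of the workers $i<k$ to
$$dF_{i,\theta_i}=(1+\theta_i\psi_i)\,dF_i,\qquad|\theta_i|\le\delta.\tag{11}$$
Here $\psi_i$ is a smooth approximation of $\mathbf 1\{z\le u_i\}$ with values in $[0,1]$, minus its mean under $F_i$. For small $\delta$, these instances are regular with the same $k$.

**Theorem 5.** *Fix a regular instance and $\eta>0$. There is a family (11), on which $\Gamma$ varies by at most $\eta$, such that the following hold for all large $T$. They hold even for algorithms that know the costs and the family and observe all past reaches uncensored.*

*(a) Suppose the instance shows fatigue. If an algorithm has $\Pr(e_{i,t}=1)\le\varepsilon$ for all $i$ and $t$ throughout the family, then its regret is at least $(\Gamma-\eta)\ln T$ on some member.*

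*(b) Suppose $c_1<c_k$. If, throughout the family, an algorithm keeps all shares within the true capacities with probability at least $1-1/T$, then its regret on the given instance is $\Omega(\sqrt T)$.*

*Proof.* Fix $i<k$ and drop the index. Let $u(\theta)$ be the capacity, and let $\mathcal I(\theta)$ be the Fisher information of one draw. Then
$$u'(0)=-\frac1{f(u)}\int_0^u\psi\,dF,\qquad\mathcal I(0)=\int\psi^2\,dF.$$
Both integrals tend to $\varepsilon(1-\varepsilon)$ as the approximation improves. Fix $\eta'>0$, and choose $\psi$ so that
$$\frac{u'(0)^2}{\mathcal I(0)}\ge(1-\eta')\frac{\varepsilon(1-\varepsilon)}{f(u)^2}.$$
Then take $\delta$ small. The claim about the variation of $\Gamma$ follows by continuity.

(a) Let $D_\theta(x)=F_\theta(x)-\varepsilon-f_\theta(u(\theta))(x-u(\theta))$. The constraint $\mathbb E_\theta F_\theta(x_t)\le\varepsilon$ gives
$$\mathbb E_\theta(u(\theta)-x_t)\ge\frac{\mathbb E_\theta D_\theta(x_t)}{f_\theta(u(\theta))}.\tag{12}$$
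Let $\tilde x$ be the point of the interval $\{u(\theta):|\theta|\le\delta\}$ nearest to $x$. For small $\delta$ and all $x\in[0,1]$,
$$D_\theta(x)\ge\tfrac12(1-\eta')f'(u)\,(\tilde x-u(\theta))^2.\tag{13}$$
On a small fixed neighbourhood of $u$, this is Taylor's theorem. Outside it, fatigue and compactness bound the left side below by a positive constant, while the right side is $O(\delta^2)$.

Give the parameters independent smooth priors on $[-\delta,\delta]$ that vanish at the ends and have finite Fisher information $\mathcal I_0$. The van Trees inequality [14] states that any estimator $\hat u$ based on $t-1$ draws satisfies
$$\mathbb E(\hat u-u(\theta))^2\ge\frac{(\mathbb Eu'(\theta))^2}{(t-1)\,\mathbb E\mathcal I(\theta)+\mathcal I_0}.$$
It applies to $\tilde x_t$, because the data of the other workers act only as independent randomization. Combining it with (12) and (13) and summing over $t$, we get, for large $T$,
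$$\sum_t\mathbb E(u(\theta)-x_t)\ge(1-O(\eta'))\frac{\varepsilon(1-\varepsilon)f'(u)}{2f(u)^3}\ln T.$$
The second sum in (7) is nonnegative. So for small $\eta'$, the prior average of the regret is at least $(\Gamma-\eta)\ln T$.

(b) Take $\theta_1=1/(4\sqrt T)$ and all other parameters $0$. Then $u_1(\theta_1)=u_1-\Omega(T^{-1/2})$. The relative entropy between the two laws of $T$ draws is at most $T\theta_1^2=1/16$, so their total variation distance is below $1/4$.

On the given instance, therefore, with probability at least $1/2$ all shares are within capacity and all shares of worker $1$ are at most $u_1(\theta_1)$. On that event the excess cost is $\Omega(\sqrt T)$. The excess cost is nonnegative whenever all shares are within capacity. The remaining event contributes at least $-\bar c$. ∎

The error terms in Theorems 3 and 4 are uniform over a family (11) with small $\delta$. Indeed, the constants in Lemmas 3 and 7 depend on $F$ at most through $F(\bar z)$, and the separation and smoothness are uniform. So both schemes have regret at most $(\Gamma+\eta+o(1))\ln T$ throughout the family, which matches part (a).

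## 7 Future Work

a) The payments (6) deliver a worker's rent through an audit of probability $1/T$, so their variance is large. How far can it be reduced without raising $\Gamma$?

b) SCAN-GREEDY has no parameters, but those of T-SCAN serve only the asymptotics, and $T_0$ is very large. A simpler monotone version would be needed in practice.

c) Reliability and truthfulness hold for all continuous laws, while the regret bounds need regularity. The optimal regret without separation, and against the best lottery when there is no fatigue, remains open.

d) Workers here bid once. It is open whether the same regret is possible when they may revise their bids or alter their performance.
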